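\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uk}{\underline{k}}
\newcommand{\ut}{\underline{\tau}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Staircase Law for Protecting Inferences\\ with Randomized Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver computes, without error, a real function of $n$ independent sources with at most $m$ symbols each. Every source has its own secret key and may use private randomness. We ask what fraction of the variance of the function an eavesdropper can explain, when the function is the worst possible and the scheme is designed for it. We determine this fraction for every allocation of key, up to $\log n+O(1)$ bits per source. For fixed $n$ and $k$ bits per source, it follows a staircase: for $2\le s\le n$ it equals $(1+o(1))2^{-sk}$ when $k$ lies well between $(1-\frac1{s-1})\log m$ and $(1-\frac1s)\log m$, and it reaches zero at $(1-\frac1n)\log m+O_n(1)$ bits. The lower bounds come from equality tests, and they also hold for deterministic encoders.
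\end{abstract}

\section{Introduction}
A controller fed by many sensors often acts on one number computed from their readings. To anticipate it, an eavesdropper needs only a good estimate of that number. Tsai, Agarwal, Fragouli and Diggavi~\cite{tsai} therefore measure security by her mean squared error. For one uniform source, they show that $k$ key bits let her explain at most a fraction $2^{-k}$ of the variance. For several sources, they give conditions for perfect security of sums of products. This leaves open how much a general function of several sources must leak.

We begin with the observation that a single source is easy to protect if its encoder may toss coins. Every zero-mean distribution is a mixture of zero-mean distributions on at most two points. The encoder can announce the pair and use one key bit to hide which point occurred, and the eavesdropper's estimate then never moves.

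The real obstacle lies in the interactions between sources, which no encoder sees. For example, take three sensors with $60$-bit readings and $k$ key bits each. Until $k$ nears $30$, the hardest task is to hide whether two readings agree, and the leak is roughly $4^{-k}$. A few bits later every pairwise interaction can be hidden completely. The hardest task is then to hide whether all three readings agree, and the leak is roughly $8^{-k}$. With $39$ bits each some function must still leak, while with $45$ bits each every function can be protected perfectly.

We prove the following for independent sources with independent keys.\\
$\bullet$ A lower bound for equality tests on uniform sources, valid for all encoders. Perfect security of the $n$-source test needs $(n-1)\log m$ key bits in total.\\
$\bullet$ A randomized scheme showing that, up to $\log n+O(1)$ bits per source, no function is harder than the hardest equality test. For fixed $n$ and equal keys, the leading constants also agree inside each step of the staircase.\\
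$\bullet$ A similar lower bound for almost all Boolean functions, and an example showing that a slack of order $\log n$ is needed.

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:main} states the theorems. Section~\ref{sec:single} builds the encoder of one source, and Section~\ref{sec:multi} proves the theorems.

\subsection{Related Work}
Distortion as a secrecy measure goes back to Yamamoto~\cite{yamamoto}, and Schieler and Cuff~\cite{schieler} studied it for long blocks. Our block-length-one model is that of~\cite{tsai}, with private randomness added. Agarwal et al.~\cite{agarwal} obtain perfect security from one key bit when the state is symmetrically distributed.

The best earlier bound we know for general functions comes from Li and El Gamal~\cite{li}. For uniform messages, their expander ciphers leak $O(2^{-k})$ of the variance of every function at once, and this extends to independent sources by tensorization~\cite{witsenhausen}. They also show that any cipher, even a randomized one, leaks a fraction $2^{-k}-1/m$ for some function. There the function is chosen after the cipher. Here it is chosen first, so that converse does not apply, and our scheme beats it.

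Our encoder uses the rounding method of Beck and Fiala~\cite{beck}. The idea of spending spare dimensions to keep a variance small is from Bansal, Dadush and Garg~\cite{bdg} and Bansal~\cite{bansal}. Writing a vector as an average of sparse vectors is studied by Barnes et al.~\cite{barnes}. Wang and Li~\cite{wang} do so while preserving linear constraints, with a sharp bound on the covariance matrix. A bound of that kind could replace our Lemma~\ref{lem:split} on the first step of the staircase. The later steps also need the number of sparse vectors to be small, which Lemma~\ref{lem:split} provides.

\section{Setup}\label{sec:setup}
Let $n,m\ge2$. Logarithms are to base two. Source $i\in[n]$ observes $X_i$, which has full support on an alphabet of size at most $m$. It shares a uniform key $K_i$ of $k_i\ge 0$ bits with the receiver and has private randomness $U_i$. All the $X_i,K_i,U_i$ are independent. The source transmits $\tau_i=g_i(X_i,K_i,U_i)$ from a countable set. A \emph{scheme} for a real function $f$ is a choice of encoders for which the transmissions and keys determine $f(X_1,\dots,X_n)$ with probability one. Encoders that ignore $U_i$, as in~\cite{tsai}, are \emph{deterministic}.

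Eve knows the scheme and sees $\ut=(\tau_1,\dots,\tau_n)$. Her least mean squared error is $D_{ach}$, compared with $D_{max}=\var(f)$ if she sees nothing. The \emph{leak} is
\[
\Delta=D_{max}-D_{ach}=\var\big(\E[f\mid\ut]\big),
\]
and security is \emph{perfect} if $\Delta=0$. We study
\[
\Lambda(\uk)=\sup_{\text{sources},\,f}\ \inf_{\text{schemes}}\ \frac{\Delta}{D_{max}},
\]
where $f$ is nonconstant and $n,m$ are implicit. We write $k(S)=\sum_{i\in S}k_i$, and $\uk+c$ adds $c$ to every key length. If all $k_i$ equal $k$, we write $\Lambda(k)$.

Let $W_i(x)=\Pr(X_i=x\mid\tau_i)$ be Eve's \emph{posterior} on source $i$. The random vectors $W_i$ are independent, and her posterior on $(X_1,\dots,X_n)$ is their product.

\section{Main Results}\label{sec:main}
Our main theorem compares $\Lambda$ with the explicit quantity
\[
\lambda(\uk)=\max\big\{2^{-k(S)}:\ S\subseteq[n],\ k(S)<(|S|-1)\log m\big\},
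\]
which we set to zero if no $S$ qualifies.

\begin{thm}\label{thm:main}
Let $c_n=\lceil\log(2n+22)\rceil$. For every $\uk$,
\[
\Lambda(\uk+c_n)\le\lambda(\uk).
\]
If all $k_i\ge1$, then also $\lambda(\uk)\le\Lambda(\uk-1)$.
\end{thm}

Thus a set $S$ of sources leaks about $2^{-k(S)}$ until its total key reaches $(|S|-1)\log m$ bits, after which its interaction can be hidden. For equal keys we also obtain the constant.

\begin{thm}\label{thm:steps}
Fix $2\le s\le n$. Let $k$ and $m$ grow so that both $k-(1-\frac1{s-1})\log m$ and $(1-\frac1s)\log m-k$ tend to $+\infty$. Then
\[
\Lambda(k)=(1+o(1))\,2^{-sk}.
\]
Moreover, for all $n$ and $m$, $\Lambda(k)>0$ if $k<(1-\frac1n)\log m$, and $\Lambda(k)=0$ if $k\ge(1-\frac1n)\log m+\log(2n+22)$.
\end{thm}

Both lower bounds come from one example.

\begin{thm}\label{thm:eq}
Let the sources be uniform on $[m]$, let $|S|=s\ge2$, and let $f$ be the indicator that all $X_i$ with $i\in S$ are equal. Every scheme for $f$ has
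\begin{equation}\label{eq:eq}
\frac{\Delta}{D_{max}}\ \ge\ \frac{2^{-k(S)}-m^{1-s}}{1-m^{1-s}}.
\end{equation}
A deterministic scheme attains this bound if $m$ is a power of two, all $k_i\le\log m$, and $k(S)\le(s-1)\log m$.
\end{thm}

For $S=[n]$, this $f$ is the sum of the $m$ products $\prod_i\mathbf 1\{X_i=x\}$. Securing every factor, as in \cite[Theorem~2]{tsai}, takes $n\log m$ bits. By~\eqref{eq:eq}, no perfectly secure scheme saves more than one source's share of this.

An equality test detects a rare event. The next theorem shows that typical Boolean functions are almost as hard.

\begin{thm}\label{thm:random}
Fix $n$, and let the sources be uniform on $[m]$. There are constants $\epsilon_n,A_n>0$ such that, as $m\to\infty$, a fraction $1-o(1)$ of the functions $f:[m]^n\to\{-1,1\}$ have the following property. Every scheme with
\begin{equation}\label{eq:range}
k([n])\le(n-1)\log m-\log\log m-A_n
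\end{equation}
has $\Delta\ge\epsilon_n2^{-k([n])}$.
\end{thm}

When the sources are very numerous, only the first step of the staircase survives.

\begin{thm}\label{thm:many}
For $k\ge8$, uniformly in $n$ and $m$,
\[
\Lambda(k)\le\big(1+O(2^{-k/2})\big)4^{-k}.
\]
For any $k$, if $n\ge2^{k+2}$ and $m\ge2^{k+1}$, then $\Lambda(k)\ge4^{-k}/8$. Consequently, for infinitely many $n$, the constant $c_n$ in Theorem~\ref{thm:main} cannot be replaced by one below $(\log n-5)/4$.
\end{thm}

The upper bounds on $\Lambda$ need private randomness. With deterministic encoders, the worst-case ratio is at least $2^{-k_1}-1/m$, as we show after Lemma~\ref{lem:post}. So the bound $2^{-k}$ of~\cite{tsai} is asymptotically tight in its own model, and our theorems say how far randomization can improve it.

\section{Proofs for a Single Source}\label{sec:single}
We first show that a key of $k_i$ bits amounts to a limit on the support of the posterior. Say that $f$ \emph{separates} source $i$ if any two of its symbols give different values of $f$ for some choice of the other arguments.

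\begin{lem}\label{lem:post}
(a) If $f$ separates source $i$, then in every scheme $W_i$ has at most $2^{k_i}$ nonzero entries.

(b) Let $T$ be a finite random variable such that every posterior of $X_i$ given $T$ has at most $2^{k_i}$ nonzero entries. Then there is an encoder from which the receiver recovers $X_i$ and Eve learns only $T$.
\end{lem}
\begin{proof}
(a) Suppose that under one key value, two symbols $x\ne x'$ can produce the same transmission. Fix the other arguments so that $x$ and $x'$ give different values of $f$, and fix keys and transmissions of the other sources that are possible with these arguments. The receiver then has the same view in two events of positive probability on which $f$ differs. This is impossible, so each key value contributes at most one symbol to the support.

(b) The source draws $T$ given $X_i$. It sends $T$ and $J+K_i \bmod 2^{k_i}$, where $J$ is the position of $X_i$ in the support of the posterior given $T$. The second component is independent of $(X_i,T)$.
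\end{proof}

\emph{Deterministic encoders.} Let $X_1$ be uniform on $[m]$ and let $f=\mathbf 1\{X_1=1\}+\varepsilon X_1$, which separates source $1$ for small $\varepsilon>0$. In a deterministic scheme, each transmission comes from at most $2^{k_1}$ equally likely pairs of symbol and key. Hence $W_1(1)$ is either $0$ or at least $2^{-k_1}$, and $\var(W_1(1))\ge2^{-k_1}/m-1/m^2$. The term $\varepsilon X_1$ changes $\sqrt\Delta$ and $\sqrt{D_{max}}$ by at most $\varepsilon m$. Letting $\varepsilon\to0$ gives the bound claimed in Section~\ref{sec:main}.

We next construct sparse posteriors by repeated halving. Each halving uses the following lemma.

\begin{lem}\label{lem:color}
Let $(a_x)_{x\in O}$ be finitely many vectors in a Euclidean space, and let $0<\delta\le1$. Let $\mathcal N\subseteq\mathbb R^O$ be a subspace of codimension at most $\nu$, where $\nu\ge1$. There is $\xi\in\mathcal N\cap[-1,1]^O$ with fewer than $2\nu/\delta$ coordinates in $(-1,1)$ and
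\[
\Psi(\xi):=\Big\|\sum_x\xi_xa_x\Big\|^2-(1+\delta)\sum_x\xi_x^2\|a_x\|^2\le0.
\]
\end{lem}
\begin{proof}
The origin lies in $\mathcal N\cap[-1,1]^O$ and has $\Psi=0$. Among the points of this set with $\Psi\le0$, choose $\xi$ for which $F=\{x:|\xi_x|<1\}$ is smallest. Suppose $|F|\ge2\nu/\delta$.

Restrict the quadratic form $\Psi$ to $\mathbb R^F$. It does not involve the coordinates with $a_x=0$. After rescaling the others by $\|a_x\|$, its matrix is $G-(1+\delta)I$, where $G$ is a Gram matrix of unit vectors. Since $\tr G\le|F|$, fewer than $|F|/(1+\delta)$ eigenvalues of $G$ exceed $1+\delta$. So $\Psi\le0$ on a subspace of $\mathbb R^F$ of dimension greater than $|F|\delta/(1+\delta)\ge\nu$. This subspace contains a nonzero $z\in\mathcal N$.

Since $\Psi(z)\le0$, the form $\Psi$ is concave along the line $\xi+\mathbb Rz$. The line meets the cube in a segment containing $\xi$, and at one of its endpoints $\Psi$ is at most $\Psi(\xi)$. That endpoint has fewer coordinates in $(-1,1)$, a contradiction.
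\end{proof}

\begin{lem}\label{lem:split}
Let $X$ have distribution $p$ on at most $m$ symbols. Let $V$ be a space of real functions of dimension at most $R$, and let $\varphi$ be a function into a Euclidean space with $\E\varphi(X)=0$. Let $\theta>0$ and $0<\delta\le1$, and let $t\ge0$ be an integer. There is a random variable $T$, uniform on $2^t$ values, such that:
\begin{enumerate}
\item every posterior of $X$ given $T$ has at most $1/\theta+m2^{-t}+4(R+2)/\delta$ nonzero entries;
\item $\E[v(X)\mid T]=\E v(X)$ for every $v\in V$;
\item $\E\|\E[\varphi(X)\mid T]\|^2\le(1+\delta)\theta\,\E\|\varphi(X)\|^2$.
\end{enumerate}
\end{lem}

\begin{algorithm}[t]
\caption{Splitting $p$ into $2^t$ posteriors}\label{alg:split}
\begin{algorithmic}[1]
\State Place $p$ at the root of a binary tree of depth $t$.
\For{each internal node, from the top, holding a vector $w$}
\State $O\gets\{x:0<w(x)<\theta\}$
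\State For $x\in O$, let $h_x=-w(x)$ if $w(x)\le\theta/2$, and $h_x=\theta-w(x)$ otherwise.
\State Let $\mathcal N$ be the space of $\xi\in\mathbb R^O$ with $\sum\xi_x=0$, $\sum\xi_xh_x=0$, and $\sum\xi_xh_xv(x)=0$ for all $v\in V$.
\State Take $\xi$ from Lemma~\ref{lem:color} with $a_x=h_x\varphi(x)$, $\nu=R+2$.
\State Give the children $w^\pm(x)=w(x)\pm\xi_xh_x$ for $x\in O$, and $w^\pm(x)=w(x)$ for $x\notin O$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}
Run Algorithm~\ref{alg:split}, and call the symbols of $O$ \emph{open} at $w$. Since $|h_x|$ is the distance from $w(x)$ to $\{0,\theta\}$, open entries stay in $[0,\theta]$. Since $\sum\xi_xh_x=0$, both children are probability vectors, and their average is $w$. Let $T$ be a uniform leaf and draw $X$ from the vector at that leaf. Then $X$ has distribution $p$, and the leaves are the posteriors.

1) A symbol is open at $w^+$ only if it is open at $w$ and $\xi_x<1$. As $\sum\xi_x=0$, at most $|O|/2$ coordinates of $\xi$ equal $-1$. So $w^+$ has at most $|O|/2+2\nu/\delta$ open symbols, and by symmetry so does $w^-$. A leaf therefore has at most $m2^{-t}+4\nu/\delta$ open symbols. Its other nonzero entries are at least $\theta$, so there are at most $1/\theta$ of them.

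2) By the definition of $\mathcal N$, each split preserves $\sum_xw(x)v(x)$.

3) Let $w_0=p,w_1,\dots,w_t$ be the vectors on the path to $T$. They form a martingale, and so do $M_\ell=\sum_xw_\ell(x)\varphi(x)$, with $M_0=0$. By Lemma~\ref{lem:color},
\[
\|M_\ell-M_{\ell-1}\|^2\le(1+\delta)\sum_x\big(w_\ell(x)-w_{\ell-1}(x)\big)^2\|\varphi(x)\|^2.
\]
Martingale increments are orthogonal, so summing over $\ell$ gives
\[
\E\|M_t\|^2\le(1+\delta)\sum_x\var\big(w_t(x)\big)\|\varphi(x)\|^2.
\]
If $p(x)\ge\theta$, then $w_t(x)$ is constant. Otherwise it lies in $[0,\theta]$ and has mean $p(x)$. In both cases $\var(w_t(x))\le\theta p(x)$.
\end{proof}

\section{Proofs for Multiple Sources}\label{sec:multi}
We prove the lower bound first, then assemble the encoders.

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
Put $q_i=2^{k_i}$, $Q=2^{k(S)}$ and $\pi=\E f=m^{1-s}$. Let $\alpha_i(x)=\Pr(W_i(x)>0)$. The function $f$ separates each $i\in S$, so Lemma~\ref{lem:post} gives $\sum_x\alpha_i(x)\le q_i$. Since $\E W_i(x)=1/m$, the Cauchy--Schwarz inequality gives $\E[W_i(x)^2]\ge1/(m^2\alpha_i(x))$.

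Eve's estimate is $\hat f=\sum_x\prod_{i\in S}W_i(x)$. Dropping the nonnegative cross terms and using independence,
\begin{align*}
\E[\hat f^2]&\ge m^{-2s}\sum_x\prod_{i\in S}\alpha_i(x)^{-1}\\
&\stackrel{(i)}{\ge}m^{1-2s}\prod_{i\in S}\Big(\prod_x\alpha_i(x)\Big)^{-1/m}
\stackrel{(ii)}{\ge}m^{1-2s}\prod_{i\in S}\frac m{q_i}=\frac\pi Q.
\end{align*}
Both $(i)$ and $(ii)$ are the inequality of arithmetic and geometric means. Now~\eqref{eq:eq} follows from $\Delta=\E[\hat f^2]-\pi^2$ and $D_{max}=\pi(1-\pi)$.

For attainment, source $i$ pads $k_i$ of its $\log m$ bits and sends the rest in the clear. Since $\sum_{i\in S}(\log m-k_i)\ge\log m$, we can have every bit position sent in the clear by some source in $S$. At most one common value $x$ is then consistent with $\ut$. So $\hat f\in\{0,1/Q\}$ and $\E[\hat f^2]=\pi/Q$.
\end{proof}

For the upper bounds we use the Hoeffding decomposition~\cite{hoeffding}. It writes $f=\sum_{S\subseteq[n]}f_S$, where $f_S$ depends only on $(X_i)_{i\in S}$ and has mean zero in each of these variables. The terms are orthogonal, so $D_{max}=\sum_{S\ne\emptyset}\|f_S\|^2$, where $\|g\|^2=\E[g^2]$.

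The sources are designed one after another. The last member of a set $S$ can cancel $f_S$ by hiding one function for each combination of messages of the other members. This is affordable because those members have few posteriors.

\begin{lem}\label{lem:scheme}
Let $\mathcal C$ be a family of nonempty subsets of $[n]$. Let $0<\delta\le1$ and $\theta_i>0$, and let $t_i\ge0$ be integers. Put $\rho_i=(1+\delta)\theta_i$ and
\[
R_i=\sum_{S\in\mathcal C,\ \max S=i}\ \prod_{j\in S\setminus\{i\}}(2^{t_j}-1).
\]
Suppose that for every $i$,
\begin{equation}\label{eq:budget}
1/\theta_i+m2^{-t_i}+4(R_i+2)/\delta\le2^{k_i}.
\end{equation}
Then every $f$ has a scheme with
\begin{equation}\label{eq:leak}
\Delta\le\sum_{\emptyset\ne S\notin\mathcal C}\|f_S\|^2\prod_{i\in S}\rho_i.
\end{equation}
\end{lem}
\begin{proof}
We choose $T_1,\dots,T_n$ in order, with $T_i$ uniform on $2^{t_i}$ values and the pairs $(X_i,T_i)$ independent. Define
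\[
f_S^{(i)}=\E[f_S\mid T_1,\dots,T_i,X_{i+1},\dots,X_n].
\]
This depends only on the variables indexed by $S$ and has mean zero in each. Let $\gamma_{S,i}=\prod_{j\in S,\,j>i}\rho_j$ and
\[
\Phi_i=\sum_{\emptyset\ne S\notin\mathcal C}\gamma_{S,i}\,\|f_S^{(i)}\|^2 .
\]
Given $T_1,\dots,T_{i-1}$, we obtain $T_i$ from Lemma~\ref{lem:split} with parameters $\theta_i,\delta,t_i$ and the following $V$ and $\varphi$.

Let $S\in\mathcal C$ have $\max S=i$. Fixing the values of $(T_j)_{j\in S\setminus\{i\}}$ turns $f_S^{(i-1)}$ into a zero-mean function of $X_i$. Let $V$ be the span of these functions over all such $S$ and all values. Since $f_S^{(i-1)}$ has mean zero in $T_j$, one value of each $T_j$ can be omitted without changing the span. Hence $\dim V\le R_i$. Part 2) of Lemma~\ref{lem:split} gives $f_S^{(i)}=0$ for each such $S$, and therefore $f_S^{(n)}=0$.

Let $\varphi(x)$ be the tuple of functions $\sqrt{\gamma_{S,i}}\,f_S^{(i-1)}|_{X_i=x}$, over all $S\notin\mathcal C$ that contain $i$. We view it in the direct sum of the $L^2$ spaces of the remaining variables. Then $\E\varphi(X_i)=0$, and part 3) gives
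\[
\sum_{S\notin\mathcal C,\,S\ni i}\gamma_{S,i}\|f_S^{(i)}\|^2\le\sum_{S\notin\mathcal C,\,S\ni i}\rho_i\gamma_{S,i}\|f_S^{(i-1)}\|^2 .
\]
Here $\rho_i\gamma_{S,i}=\gamma_{S,i-1}$, and the terms with $i\notin S$ do not change. Thus $\Phi_i\le\Phi_{i-1}$.

By part 1), \eqref{eq:budget} and Lemma~\ref{lem:post}(b), there is a scheme in which the receiver recovers every $X_i$ and Eve learns only $T_1,\dots,T_n$. The $f_S^{(n)}$ are orthogonal and vanish for $S\in\mathcal C$. So $\Delta=\Phi_n\le\Phi_0$, which is~\eqref{eq:leak}.
\end{proof}

\begin{lem}\label{lem:param}
Let $0<\delta\le1$, $\theta_i>0$ and real $u_i\ge1$ satisfy
\begin{equation}\label{eq:param}
1/\theta_i+(2n+20/\delta)u_i\le2^{k_i}\quad\text{for all }i.
\end{equation}
Then every $f$ has a scheme satisfying~\eqref{eq:leak} with
\[
\mathcal C=\Big\{S\ne\emptyset:\ \prod_{j\in S}u_j\ge m^{|S|-1}\Big\}.
\]
\end{lem}
\begin{proof}
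Let $t_i$ be the least nonnegative integer with $m2^{-t_i}\le2nu_i$. By minimality, $2^{t_i}-1\le m/(nu_i)$. For $S\in\mathcal C$ with $\max S=i$,
\[
\prod_{j\in S\setminus\{i\}}(2^{t_j}-1)\le\frac{(m/n)^{|S|-1}}{\prod_{j\in S\setminus\{i\}}u_j}\le n^{1-|S|}u_i.
\]
Summing over $S$ gives $R_i\le(1+1/n)^{i-1}u_i\le3u_i$. So $R_i+2\le5u_i$, and~\eqref{eq:param} implies~\eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:param} to the key lengths $k_i+c_n$, with $\delta=1$, $u_i=2^{k_i}$ and $\theta_i=1/(2u_i)$. Condition~\eqref{eq:param} becomes $2n+22\le2^{c_n}$. We have $\rho_i=2^{-k_i}$, and the nonempty sets outside $\mathcal C$ are those with $k(S)<(|S|-1)\log m$. So~\eqref{eq:leak} gives $\Delta\le\lambda(\uk)D_{max}$.

Conversely, suppose $\lambda(\uk)>0$ and let $S$ attain it. Then $|S|\ge2$ and $m^{1-|S|}<2^{-k(S)}$. By Theorem~\ref{thm:eq},
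\[
\Lambda(\uk-1)\ge2^{|S|}2^{-k(S)}-m^{1-|S|}\ge\lambda(\uk).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
Let $q=2^k$ and $u=m^{1-1/(s-1)}$. The hypotheses say that $u=o(q)$ and $q^s=o(m^{s-1})$. Theorem~\ref{thm:eq} gives $\Lambda(k)\ge q^{-s}-m^{1-s}=(1-o(1))q^{-s}$.

For the upper bound, apply Lemma~\ref{lem:param} with $u_i=u$, $\delta=\sqrt{u/q}$ and
\[
1/\theta_i=q-2nu-20\sqrt{uq}=(1-o(1))q.
\]
Every nonempty set of size at most $s-1$ lies in $\mathcal C$, and $\rho_i=(1+o(1))/q$ is eventually below one. So~\eqref{eq:leak} gives $\Delta\le(1+o(1))q^{-s}D_{max}$.

If $k<(1-\frac1n)\log m$, then Theorem~\ref{thm:eq} with $S=[n]$ gives $\Lambda(k)>0$. If $q\ge(2n+22)m^{1-1/n}$, take $\delta=1$, $u_i=m^{1-1/n}$ and $\theta_i=1/(2u_i)$. Then $\mathcal C$ contains every nonempty set, so $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
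We extract a short description from any scheme and take a union bound over descriptions. A uniformly random $f$ separates every source, except with probability at most $nm^22^{-m^{n-1}}$. Assume that it does.

Consider a scheme satisfying~\eqref{eq:range}. Put $q_i=\min\{2^{k_i},m\}$, $Q=\prod_iq_i$, $r_i=\lceil m/(4q_i)\rceil$ and $N=\prod_ir_i$. Then
\begin{equation}\label{eq:N}
r_iq_i\le2m,\qquad N\ge2^{A_n}4^{-n}\,m\log m.
\end{equation}

\emph{Selecting posteriors.} Independently for each $i$, draw $w_{i,1},\dots,w_{i,r_i}$ in order. Each is drawn from the law of $W_i$, conditioned on giving mass at least $1/2$ to the symbols outside the supports of its predecessors. Those supports cover fewer than $m/4$ symbols, by Lemma~\ref{lem:post}(a). By Markov's inequality, the conditioning event has probability at least $1/2$. So the law of each $w_{i,j}$ is at most twice that of $W_i$.

Let $\mu$ be the mean of $f$ over $[m]^n$. For $b\in\prod_i[r_i]$, define
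\[
Z_b=\sum_{x\in[m]^n}f(x)\prod_iw_{i,b_i}(x_i)-\mu .
\]
Then $\E[Z_b^2]\le2^n\Delta$, so some outcome of the draws has
\begin{equation}\label{eq:Z}
\sum_bZ_b^2\le2^nN\Delta.
\end{equation}

\emph{Counting.} Round all entries of these vectors down to multiples of $m^{-n-2}$. Each vector loses mass at most $m^{-n-1}$, so each $Z_b$ changes by at most $nm^{-n-1}$. Call the support of a vector, minus the supports of its predecessors, its \emph{fresh set}. Every rounded vector has mass at least $1/3$ on its fresh set.

A \emph{pattern} consists of numbers $q_i$ satisfying~\eqref{eq:N}, one of the $m^n+1$ possible values of $\mu$, and for each $i$ a list of $r_i$ such rounded vectors with at most $q_i$ nonzero entries. A vector is specified by $q_i$ pairs of position and value, with at most $m^{n+4}$ choices per pair. By~\eqref{eq:N}, there are at most $2^{Cm\log m}$ patterns, where $C$ depends only on $n$.

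\emph{One pattern.} Fix a pattern, including its number $\mu$, and let $f$ be uniformly random. Let $Z'_b$ be defined like $Z_b$ from the pattern. Let $\mathcal B_b\subseteq[m]^n$ be the product of the fresh sets indexed by $b$. If $b'$ precedes $b$ lexicographically, then $b'_i<b_i$ for some $i$, so $Z'_{b'}$ does not involve the values of $f$ on $\mathcal B_b$.

Given $f$ outside $\mathcal B_b$, the variable $Z'_b$ is a constant plus a weighted sum $Y$ of independent signs. By Cauchy--Schwarz on each fresh set,
\[
\E[Y^2]\ge\prod_i\frac1{9q_i}=:\sigma^2.
\]
Since $\E[Y^4]\le3\E[Y^2]^2$, the Paley--Zygmund inequality gives $\Pr(|Y|\ge\sigma/2)\ge3/16$. As $Y$ is symmetric, $|Z'_b|\ge\sigma/2$ with conditional probability at least $3/32$.

The number of $b$ with $|Z'_b|\ge\sigma/2$ thus dominates a binomial variable with parameters $N$ and $3/32$. By the Chernoff bound, it is below $3N/64$ with probability at most $e^{-3N/256}$.

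\emph{Conclusion.} Choose $A_n$ so that~\eqref{eq:N} gives $3N/256\ge2Cm\log m$. Then with probability $1-o(1)$, every pattern has at least $3N/64$ indices with $|Z'_b|\ge\sigma/2$. Since $\sigma\ge3^{-n}m^{-n/2}$, the rounding error is at most $\sigma/4$ for large $m$. Now~\eqref{eq:Z} gives
\[
\Delta\ge2^{-n}\cdot\frac3{64}\cdot\frac{\sigma^2}{16}=\frac{3\cdot18^{-n}}{1024\,Q},
\]
and $Q\le2^{k([n])}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $q=2^k$. For the upper bound, apply Lemma~\ref{lem:scheme} with $\mathcal C$ the singletons, so that $R_i=1$. Take $t_i=\lceil\log m\rceil$, $\delta=q^{-1/2}$ and $1/\theta_i=q-13\sqrt q$. For $k\ge8$, condition~\eqref{eq:budget} holds and $\rho_i=(1+O(q^{-1/2}))/q$ is below one. Every set in~\eqref{eq:leak} has at least two elements, which gives the claim.

For the lower bound, let the sources be uniform on $[m]$ and let $f=\sum_{i<j}\mathbf 1\{X_i=X_j\}$. This function separates every source. Its terms are uncorrelated, so $D_{max}\le n^2/(2m)$.

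Let $\Sigma_i$ be the covariance matrix of $W_i$. Since $W_i$ is a conditional expectation of the indicator vector of $X_i$, we have $\Sigma_i\preceq I/m$. By Lemma~\ref{lem:post}(a), $\tr\Sigma_i\ge1/q-1/m\ge1/(2q)$. Hence $\beta:=\sum_i\tr\Sigma_i\ge n/(2q)\ge2$. We also have
\[
\E[f\mid\ut]-\E f=\sum_{i<j}\langle W_i-\E W_i,\,W_j-\E W_j\rangle,
\]
where the terms are uncorrelated with variances $\tr(\Sigma_i\Sigma_j)$. Therefore
\[
2\Delta=\tr\Big[\Big(\sum_i\Sigma_i\Big)^2\Big]-\sum_i\tr[\Sigma_i^2]\ge\frac{\beta^2-\beta}m\ge\frac{n^2}{8q^2m},
\]
and $\Delta/D_{max}\ge1/(8q^2)$.

Finally, for $j\ge2$ take $m=2^{4j}$, $n=2m$ and all $k_i=2j$. Then $\lambda(\uk)=2^{-6j}$, while the bound just proved gives $\Lambda(\uk+j-2)\ge2^{-6j+1}$. Extra key never increases $\Lambda$, so the slack must be at least $j-1=(\log n-5)/4$.
\end{proof}

\section{Conclusions}
With independent sources, independent keys and randomized encoders, the worst-case cost of protecting an inference is set by equality tests, up to $\log n+O(1)$ bits per source. For fixed $n$ and equal keys, the leak inside the successive steps is asymptotic to $4^{-k},8^{-k},\dots,2^{-nk}$. Perfect security of every function then takes a fraction $1-1/n$ of the one-time pad, up to an additive constant. We have not determined the exact leak in the windows around the thresholds, nor the exact location of the thresholds when $n$ grows with $m$.

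\begin{thebibliography}{99}
\bibitem{tsai} C.-Y. Tsai, G. K. Agarwal, C. Fragouli, and S. Diggavi, ``A distortion based approach for protecting inferences,'' in \emph{Proc. IEEE ISIT}, 2017. arXiv:1703.00482.
\bibitem{yamamoto} H. Yamamoto, ``A rate-distortion problem for a communication system with a secondary decoder to be hindered,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, 1988.
\bibitem{schieler} C. Schieler and P. Cuff, ``Rate-distortion theory for secrecy systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{agarwal} G. K. Agarwal, M. Karmoose, S. Diggavi, C. Fragouli, and P. Tabuada, ``Distorting an adversary's view in cyber-physical systems,'' arXiv:1809.04580, 2018.
\bibitem{li} C. T. Li and A. El Gamal, ``Maximal correlation secrecy,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018. arXiv:1412.5374.
\bibitem{witsenhausen} H. S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, 1975.
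\bibitem{beck} J. Beck and T. Fiala, ```Integer-making' theorems,'' \emph{Discrete Appl. Math.}, vol.~3, 1981.
\bibitem{bdg} N. Bansal, D. Dadush, and S. Garg, ``An algorithm for Koml\'os conjecture matching Banaszczyk's bound,'' in \emph{Proc. IEEE FOCS}, 2016.
\bibitem{bansal} N. Bansal, ``On a generalization of iterated and randomized rounding,'' in \emph{Proc. ACM STOC}, 2019. arXiv:1811.01597.
\bibitem{barnes} L. Barnes et al., ``Efficient unbiased sparsification,'' arXiv:2402.14925, 2024.
\bibitem{wang} Z. Wang and M. Li, ``Protected unbiased sparsification: A sharp Loewner curve,'' arXiv:2611.15247, 2026.
\bibitem{hoeffding} W. Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol.~19, 1948.
\end{thebibliography}

\end{document}
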